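# Tight limits of alternative-based preprocessing for the Steiner tree problem in graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how much can be gained over the test of Rehfeldt and Koch that deletes a connected set of non-terminals by means of spanning trees under the bottleneck Steiner distance. Call such a set *ρ-redundant* if, after its incident edges are made cheaper by a factor of ρ, it is avoided by all optimal solutions, however the instance is extended away from the set. For sets with at most k neighbors, the spanning tree test deletes all ρ-redundant sets if and only if ρ ≥ 2 − 2/k. Unless P = NP, no correct polynomial-time method of any kind does so for a ρ < 4/3, even for single vertices of degree three. A new polynomial-time test attains 4/3 for up to five neighbors. Another attains 8/5 + ε, for every fixed ε > 0, for any number of neighbors.

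## 1 Introduction

Exact solvers for the *Steiner tree problem in graphs* (SPG) depend heavily on preprocessing. Alternative-based techniques delete a part of the graph by showing that any solution using it can be rebuilt more cheaply. Their main tool is the bottleneck Steiner distance, first applied to edges and single vertices [5, 10]. Rehfeldt and Koch [12, Proposition 5] apply it to any connected set W of non-terminals. For each subset of the neighbors of W, they compare the cheapest connection through W with a spanning tree under bottleneck distances. We call this the *spanning tree test*. The extended reduction frameworks [11, 13] also allow a Steiner tree in place of the spanning tree.

This article identifies the exact condition that these tests approximate and asks how closely it can be approximated in polynomial time. We are not aware of earlier bounds of this kind. With the *ratio* of a test as defined in Section 2 (smaller is better), the results are as follows. The lower bounds in the last column assume P ≠ NP.

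| neighbors of W | spanning tree test | best polynomial-time ratio |
|---|---|---|
| at most 3 | 4/3 | exactly 4/3 |
| at most 4 | 3/2 | exactly 4/3 |
| at most 5 | 8/5 | exactly 4/3 |
| any number | 2 | between 4/3 and 8/5 + ε |

The lower bound also applies to methods that use linear programming or the implied distances of [13]. Passing from spanning trees to Steiner trees does not attain it: for four neighbors, that variant has no ratio below 7/5.

### 1.1 Notation

An instance consists of a connected graph G = (V, E) with n vertices, rational costs c > 0, and a non-empty set T of terminals. Shortest-path distances are denoted by d. The *bottleneck Steiner distance* is

$$s(x,y):=\min\Big\{\max_i d(x_{i-1},x_i)\ \Big|\ x_0=x,\ x_q=y,\ x_1,\dots,x_{q-1}\in T\Big\}.$$

It satisfies the triangle inequality. On T it is an *ultrametric*, meaning s(x,z) ≤ max{s(x,y), s(y,z)}. We use this standard form throughout. Insisting on simple underlying paths could only increase s and weaken the spanning tree test.

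For symmetric weights f ≥ 0 on the pairs of a finite set Z, let $\mathrm{mst}_f(Z)$ be the weight of a minimum spanning tree. Let $n_f(Z,\xi)$ be the number of components of the graph on Z formed by the pairs of weight at most ξ. Kruskal's algorithm gives

$$\mathrm{mst}_f(Z)=\int_0^\infty\big(n_f(Z,\xi)-1\big)\,d\xi. \tag{1}$$

A *candidate* is a non-empty set W ⊆ V∖T that induces a connected subgraph. Its neighbors outside W form the set N(W). The letter Δ always denotes a subset of N(W) with at least two elements. Let w(Δ) be the least weight of a tree that contains Δ and whose edges each have one end in W and the other in W ∪ Δ. The spanning tree test deletes W if $\mathrm{mst}_s(\Delta)<w(\Delta)$ for all Δ. Finally, $z^+:=\max\{z,0\}$.

## 2 Limits of preprocessing by alternatives

An *extension* of the instance adds vertices, adds edges that are not incident to W, and turns vertices outside W into terminals. Parallel edges are allowed. The candidate W is **redundant** if no minimum Steiner tree of any extension meets W. For ρ ≥ 1, it is **ρ-redundant** if it is redundant after the costs of all edges incident to W have been divided by ρ. Redundancy is the natural target for an argument that only exhibits alternatives, since alternatives survive in every extension.

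A *test* is an algorithm that accepts or rejects a given candidate in a given instance. It is *sound* if it accepts only when some minimum Steiner tree of that instance avoids W. Soundness makes no demand on extensions. A test has **ratio ρ** on a class of candidates if it accepts all ρ-redundant members of the class.

### 2.1 A bottleneck distance for sets

Fix Δ and set R := T ∪ Δ. A *coloring* is a map χ: R → Δ with χ(a) = a for all a ∈ Δ. The graph G/χ arises by contracting each color class to one vertex, named after its color. A *connector* of χ is an edge set that joins all classes in G/χ. A minimum connector is a tree in G/χ whose leaves are classes. Denote its cost by val(χ) and define

$$\beta(\Delta):=\max_\chi\ \mathrm{val}(\chi).$$

**Lemma 1.** *Let H be a graph whose vertices include $T\cup\Delta_1\cup\dots\cup\Delta_q$. Assume that H becomes connected when each $\Delta_i$ is made a clique. Then H can be made connected by adding edges of G of total cost at most $\sum_i\beta(\Delta_i)$.*

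*Proof.* Add a temporary clique on each $\Delta_i$, and remove these cliques one at a time. When the clique on $\Delta_i$ is removed, every component meets $\Delta_i$. Color each vertex of $T\setminus\Delta_i$ with a vertex of $\Delta_i$ in its component. A minimum connector of this coloring restores connectivity at cost at most $\beta(\Delta_i)$. □

**Proposition 2.** *A candidate W is ρ-redundant if and only if ρβ(Δ) < w(Δ) for all Δ.*

*Proof.* First let ρ = 1. Assume that the inequalities hold, and suppose that a minimum Steiner tree S of an extension meets W. Take a component C of the forest that S induces on W, and let X be the subtree formed by the edges of S incident to C. All leaves of S are terminals. Hence the inner vertices of X are those of C, and its leaves form a set Δ with c(X) ≥ w(Δ). After C is deleted from S, every component meets Δ. By Lemma 1 the components can be joined at cost at most β(Δ) < c(X), a contradiction.

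Conversely, let W be redundant and let F be a minimum connector of a coloring χ. Make all vertices of Δ terminals, and add the set E₀ of edges {t, χ(t)}, t ∈ T∖Δ, each of cost η > 0. The old edges of any Steiner tree form a connector of χ. For small η, a minimum Steiner tree therefore consists of a minimum connector F′ and a subset of E₀. This subset is all of E₀, because F′ ∪ E₀ is a tree and each edge of E₀ joins two terminals. So F ∪ E₀ is a minimum Steiner tree as well, and we conclude:

$$\text{if } W \text{ is redundant, then no minimum connector meets } W. \tag{2}$$

The tree that defines w(Δ) is a connector of χ that meets W. Thus val(χ) < w(Δ).

For general ρ, let β′ refer to the scaled instance, so that β′ ≤ β. By the first part, W is ρ-redundant if and only if β′(Δ) < w(Δ)/ρ for all Δ. In that case (2), applied to the scaled instance, gives β′ = β. Both implications follow. □

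### 2.2 The lower bound

For two vertices, β is the bottleneck Steiner distance. This classical fact is the case |Δ| = 2 of Proposition 7 below. For three vertices, β encodes the coloring of a hypergraph without *rainbow* triples, that is, triples with three different colors. That problem is known to be NP-hard [1, 14]. Hardness of computing β would, however, only exclude tests that work by bounding β. To exclude all sound tests, the next construction makes the vertex indispensable in the given instance whenever such a coloring exists.

**Proposition 3.** *Fix a rational λ with 1 < λ < 4/3. Given an instance with edge costs in {1, λ, 3} and a non-terminal v of degree three, it is NP-hard to distinguish between the following cases:*

1. *every minimum Steiner tree contains v;*
2. *{v} is ρ-redundant for all 1 ≤ ρ < λ.*

*Proof.* We reduce from the 2-coloring of 3-uniform hypergraphs, which is NP-complete [9]. There are ν ≥ 1 Boolean variables and a list of clauses (x, y, z), each with three distinct variables. An assignment is *valid* if every clause contains a true and a false variable. Indices are taken modulo 3. The instance has five kinds of vertices.

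- The *main terminals* are $a_0,a_1,a_2$ and, for each variable x, the vertices $x_0,x_1,x_2$.
- For each of the following triples, a non-terminal *center* is joined to the three members by unit edges:
$$\{x_i,a_i,a_{i+1}\}\ \text{ and }\ \{x_i,x_{i+1},a_{i+1}\}\ \text{ for all } x,i;\qquad \{x_0,y_1,z_2\}\ \text{ for each clause }(x,y,z).$$
- For all x and i there are two non-terminal *links*. The link $x_i^+$ has unit edges to $x_i$ and $a_i$. The link $x_i^-$ has unit edges to $x_i$ and $a_{i+1}$.
- The *guards* are terminals whose edges cost 3. For all x, i, j, one guard is adjacent to $x_i^+$ and $x_j^-$. For each clause, one guard is adjacent to $x_0^+,y_0^+,z_0^+$ and another to $x_0^-,y_0^-,z_0^-$. Let g be the number of guards.
- The vertex v is joined to $a_0,a_1,a_2$ by edges of cost λ.

An assignment induces a coloring of the main terminals: $x_i$ receives color $a_i$ if x is true, and $a_{i+1}$ otherwise. We claim that a coloring of the main terminals has no rainbow triple if and only if it is induced by a valid assignment.

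Avoiding rainbow triples of the first type means that $x_i$ has color $a_i$ ("true") or $a_{i+1}$ ("false"). A triple of the second type is then rainbow exactly if $x_i$ is true and $x_{i+1}$ is false. Avoiding these means that $x_0,x_1,x_2$ have the same truth value. A clause triple is then rainbow exactly if its three truth values agree. This proves the claim.

Assume that there is no valid assignment. Then every coloring has a rainbow triple, whose center yields a connector of cost 3. Moreover, any two of $a_0,a_1,a_2$ share a center. Hence β(Δ) ≤ |Δ| and w(Δ) = λ|Δ| for all Δ, and case 2 holds by Proposition 2.

Now assume that there is a valid assignment. Take the 3ν links that correspond to it with both their unit edges, attach every guard to one of these links, and add the three edges at v. The result is a Steiner tree of weight

$$6\nu+3g+3\lambda<6\nu+3g+4. \tag{3}$$

Suppose that a minimum Steiner tree S avoids v. Every guard is a leaf of S. Otherwise, delete an edge at a guard of degree at least two. Both remaining parts contain a link. Any two links are joined by a sequence of steps of length at most 2 whose intermediate points are main terminals, and all main terminals lie in S. One of these steps rejoins the two parts at cost less than 3, which is impossible.

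Removing the guards from S therefore leaves a tree of unit edges. It spans the 3ν + 3 main terminals and a set Z of links and centers. So S has weight 3g + 3ν + 2 + |Z|, and (3) gives |Z| ≤ 3ν + 1.

The guards of a variable x force Z to contain all three links $x_i^+$ or all three links $x_i^-$. These 3ν links define an assignment. Color the main terminals accordingly, and give each of the 3ν links the common color of its two main terminals. No unit edge joins different colors. Hence Z has exactly one further vertex, and this vertex has unit edges to all three colors. It is thus the center of a rainbow triple. But then Z contains no further link, so the clause guards show that the assignment is valid. This contradicts the claim, and case 1 holds. □

**Corollary 4.** *Unless P = NP, no sound polynomial-time test has a ratio below 4/3, even on single vertices of degree three.*

*Proof.* Given a ratio ρ < 4/3, choose λ strictly between ρ and 4/3. The test must reject in case 1 and accept in case 2. □

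## 3 Tests that approach the limit

This section first analyzes the existing tests and then constructs better ones. A set Δ is fixed until stated otherwise.

### 3.1 Spanning trees and Steiner trees

For a coloring ψ, let $s_\psi$ be the bottleneck Steiner distance in G/ψ, with the classes as terminals. Its restriction to Δ is an ultrametric, called the **profile** of ψ. Paths in G/ψ split at the classes into paths of G, so every value of the profile equals d(t,t′) for some t, t′ ∈ R. The usual exchange argument for bottleneck distances takes the following form.

**Lemma 5.** *Let Y be a connected graph on a set Z ⊇ Δ of vertices of G/ψ. Then val(ψ) is at most the total $s_\psi$-weight of Y. In particular, the profile u of ψ satisfies $\mathrm{val}(\psi)\le\mathrm{mst}_u(\Delta)\le\mathrm{mst}_s(\Delta)$.*

*Proof.* Let f be the shortest-path distance in G/ψ. The ends of an edge of Y of weight at most ξ are joined within Z by steps of f-length at most ξ. So $n_f(Z,\xi)-1$ is at most the number of edges of Y of weight above ξ. By (1), the weight of Y is at least $\mathrm{mst}_f(Z)$, which is at least val(ψ). Finally, u ≤ s, because contraction does not increase distances. □

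Let b be the bottleneck Steiner distance on R when all of R is regarded as terminal. It is an ultrametric with b ≤ d. For t ∈ R let $\tau(t):=\min_{a\in\Delta}b(t,a)$, and let α(t) be the first minimizer in a fixed order of Δ. An ultrametric u on Δ is *admissible* if u ≤ b. For such a u define

$$K(t):=\{a\in\Delta\mid u(a,\alpha(t))\le\tau(t)\}.$$

Diameters always refer to u. Note that diam K(t) ≤ τ(t), and that K(a) = {a} for a ∈ Δ. If b(t,t′) < τ(t), then t and t′ have the same b-distance to each vertex of Δ. Therefore

$$b(t,t')<\tau(t)\ \Longrightarrow\ \tau,\ \alpha\text{ and }K\text{ agree at }t\text{ and }t'. \tag{4}$$

A coloring χ is *u-regular* if χ(t) ∈ K(t) for all t, and χ(t) = χ(t′) whenever b(t,t′) < diam K(t). By (4), α is u-regular. So is every coloring that selects χ(t) ∈ K(t) as a function of the set K(t).

**Lemma 6.**

1. *The profile u of a coloring ψ is admissible. It satisfies u(ψ(t),ψ(t′)) ≤ b(t,t′) and ψ(t) ∈ K(t) for all t, t′ ∈ R.*
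2. *If u is admissible and χ is u-regular, then u(χ(t),χ(t′)) ≤ b(t,t′) for all t, t′ ∈ R.*

*Proof.* 1. By definition, u(ψ(t),ψ(t′)) ≤ d(t,t′). Apply this along a sequence that attains b(t,t′), and use that u is an ultrametric. Choosing t, t′ ∈ Δ then gives admissibility, and choosing t′ = α(t) gives ψ(t) ∈ K(t).

2. Let χ(t) ≠ χ(t′). If b(t,t′) < max{τ(t), τ(t′)}, then both colors lie in K(t) by (4), and diam K(t) ≤ b(t,t′) by regularity. Otherwise,

$$u(\chi(t),\chi(t'))\le\max\{\tau(t),\,b(\alpha(t),\alpha(t')),\,\tau(t')\}\le\max\{\tau(t),\,b(t,t'),\,\tau(t')\}=b(t,t').\qquad\square$$

The factor in the next proposition comes from the familiar tree-doubling argument [8].

**Proposition 7.** *It holds that $\beta(\Delta)\le\mathrm{mst}_s(\Delta)\le(2-2/|\Delta|)\,\beta(\Delta)$. On candidates with at most k ≥ 3 neighbors, the spanning tree test has ratio 2 − 2/k and no smaller ratio.*

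*Proof.* The first inequality follows from Lemma 5. For the second, apply Lemma 6 with u = b on Δ and χ = α. It shows that the distance between classes a and a′ in G/α is at least b(a,a′). Double a minimum connector of α, shortcut it to a cycle through the classes, and drop the longest edge. This gives $\mathrm{mst}_b(\Delta)\le(2-2/|\Delta|)\,\mathrm{val}(\alpha)$.

A sequence in R between two vertices of Δ splits at Δ into sequences with interior in T. Hence $n_s(\Delta,\xi)=n_b(\Delta,\xi)$ for all ξ, and $\mathrm{mst}_s(\Delta)=\mathrm{mst}_b(\Delta)$ by (1). The ratio now follows from Proposition 2.

For tightness, join k terminals to one non-terminal by unit edges, and to a second non-terminal v by edges of cost λ = 2 − 2/k. Then β(Δ) ≤ |Δ| and w(Δ) = λ|Δ|, so {v} is ρ-redundant for all ρ < λ. It is rejected because $\mathrm{mst}_s(T)=2(k-1)=w(T)$. □

The *Steiner variant* of the test replaces $\mathrm{mst}_s(\Delta)$ by the weight of a minimum Steiner tree for Δ in the complete graph on V with weights s.

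**Proposition 8.** *On candidates with two vertices and four neighbors, the Steiner variant has no ratio below 7/5.*

*Proof.* Take terminals $a_1,a_2,t$ and non-terminals $y,z_1,z_2,v$. Join y to $a_1,a_2,t$, join $z_i$ to $a_i,t$, and join v to $a_1,a_2$. Add a primed copy of this graph, the four edges $\{z_i,z_j'\}$, and the edge {v, v′}. The five edges incident to W := {v, v′} cost 7/5, and all others cost 1.

The value (5/7)·w(Δ) is 2 for a pair on one side, 3 for a mixed pair, 4 for a triple, and 5 for N(W). We show that β(Δ) is at most this value. For pairs, use a shortest path.

For the triple $\{a_1,a_2,a_1'\}$, the star at y is a connector if t has color $a_1'$. Otherwise some $z_i$ joins the colors $a_1,a_2$ at cost 2, and two more edges reach $a_1'$. The other triples are symmetric.

For N(W), if t has a primed color, use the star at y and the path $a_1'y'a_2'$. The case that t′ has an unprimed color is symmetric. Otherwise some $z_i$ joins the two unprimed colors, some $z_j'$ joins the two primed colors, and the edge $\{z_i,z_j'\}$ completes a connector. The cost is 5 in each case. Thus W is ρ-redundant for all ρ < 7/5.

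It remains to show that every Steiner tree for N(W) has s-weight at least w(N(W)) = 7. Within N(W), the distance s is 2 on the same side and 3 otherwise. Up to symmetry, the s-distances of the other vertices to $(a_1,a_2,a_1',a_2')$ are

$$y:(1,1,3,3),\qquad z_1:(1,2,2,2),\qquad t:(2,2,3,3),\qquad v:\left(\tfrac75,\tfrac75,\tfrac{14}5,\tfrac{14}5\right).$$

By the triangle inequality, additional vertices may be assumed to have degree at least three, so there are at most two. With none, the weight is at least 7. With one, note that in each vector all four entries sum to at least 7 and any three sum to at least 5. In the latter case a further edge of weight at least 2 is needed.

Two additional vertices are adjacent, and each has two neighbors in N(W). The weight is at least 3 + 3 + 1 unless, up to symmetry, one of them is y or v and is joined to $a_1,a_2$. Let x be the other one.

- In the case of y, the three edges at x weigh 3 + 2 for x = y′, 14/5 + 14/5 for x = v′, 2 + 3 for $x=z_j'$, and at least 1 + 4 otherwise.
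- In the case of v, they weigh 14/5 + 2 for x = y′, and at least 7/5 + 14/5 otherwise.

The total is at least 7 in all cases. □

### 3.2 Comparing two colorings

There are exponentially many colorings, but few profiles. An ultrametric is determined by a weighted minimum spanning tree. So for |Δ| = k there are at most $k^{k-2}n^{2k-2}$ admissible ultrametrics with values of the form d(t,t′). Denote this set by 𝒰. It contains all profiles. For fixed k, the set 𝒰, the value w(Δ) and a minimum connector of a given coloring can be computed in polynomial time [3].

The next lemma shows that one regular coloring controls all colorings with a given profile. Root a minimum connector of χ at a class r. For each color a ≠ r, the *entry vertex* $t_a\in R$ is the end, in class a, of the first edge on the path from a to r. The proof uses a moat argument in the spirit of [6, 7].

**Lemma 9.** *Let ψ have profile u, and let χ be u-regular. For every minimum connector of χ and every root r,*

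$$2\,\mathrm{val}(\psi)+\mathrm{mst}_u(\Delta)\ \le\ 4\,\mathrm{val}(\chi)+\sum_{a\ne r}u\big(a,\psi(t_a)\big). \tag{5}$$

*Proof.* Set e(t) := u(χ(t),ψ(t)). Both colors lie in K(t), so regularity gives

$$e(t)\le\operatorname{diam}K(t)\le d(t,t')\qquad\text{whenever }\chi(t)\ne\chi(t'). \tag{6}$$

Split the connector at the classes. Each piece X is a tree in G whose inner vertices lie outside R and whose leaves lie in R and have distinct χ-colors. Let $L_X$ be its leaf set and $t_X$ its leaf towards the root. Over all pieces, the other leaves are the entry vertices, each occurring once. For $t\in L_X$, the *leg* of t is the path in X from t to the nearest vertex of degree at least three. Let $\ell_X(t)$ be its length, with $\ell_X(t):=\infty$ if X is a path.

*Step 1: a connector for ψ.* We build a graph Y on vertices of G/ψ.

If X is a path with ends t and t′, replace it by the edge {χ(t), χ(t′)}. By Lemma 6, the $s_\psi$-weight of this edge is at most c(X).

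In any other piece, replace each leg, say from t to z, by the edge {z, χ(t)}, and keep the remaining edges. In G/ψ one can go from z to the class ψ(t) along the leg, and then on to the class χ(t). So the new edge has $s_\psi$-weight at most $\max\{\ell_X(t),e(t)\}$.

The graph Y is connected and contains Δ. Lemma 5 and the inequality $(e-\ell)^+\le e/2+(e/2-\ell)^+$ yield

$$\mathrm{val}(\psi)\le\mathrm{val}(\chi)+\sum_X\sum_{t\in L_X}\big(e(t)-\ell_X(t)\big)^+\le\mathrm{val}(\chi)+\frac12\sum_{a\ne r}e(t_a)+\sum_X D_X, \tag{7}$$

where

$$D_X:=\frac{e(t_X)}2+\sum_{t\in L_X}\Big(\frac{e(t)}2-\ell_X(t)\Big)^+.$$

*Step 2: each piece pays for $D_X$.* We show that

$$c(X)\ge\tfrac12\,\mathrm{mst}_u\big(\chi(L_X)\big)+D_X. \tag{8}$$

View the edges of X as line segments and measure distances within X. Let m(ξ) be the number of points at distance exactly ξ from the nearest leaf. The distance to the nearest leaf is piecewise linear with slopes ±1, so $c(X)=\int_0^\infty m(\xi)\,d\xi$.

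Consider the union of the closed balls of radius ξ around the leaves. Leaves in the same component of this union are linked by steps of length at most 2ξ. By Lemma 6, their colors are at u-distance at most 2ξ. So there are at least $n_u(\chi(L_X),2\xi)$ components. If there are at least two, each has a boundary point, and this point is counted by m(ξ).

If ξ < e(t)/2, then by (6) the ball around t is a component by itself, and there are at least two components. If also $\xi>\ell_X(t)$, this ball extends beyond a branching vertex and has at least two boundary points. Hence

$$m(\xi)\ \ge\ n_u\big(\chi(L_X),2\xi\big)-1+\mathbf 1\big[\xi<e(t_X)/2\big]+\big|\{t\in L_X\mid \ell_X(t)<\xi<e(t)/2\}\big|.$$

This also holds if there is only one component, since the right-hand side is then zero. Integration gives (8).

*Step 3.* Spanning trees on the sets $\chi(L_X)$ together connect Δ. Summing (8) therefore gives $\sum_X D_X\le\mathrm{val}(\chi)-\frac12\mathrm{mst}_u(\Delta)$. Inserting this into (7) and doubling proves (5). □

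### 3.3 An optimal test for up to five neighbors

If the sum in (5) vanishes, then val(ψ) ≤ (4/3)·val(χ) by Lemma 5. With at most five colors, one can arrange that only a single summand is in doubt. A cheap connector then reveals the color of one more terminal.

**Proposition 10.** *There is a sound polynomial-time test with ratio 4/3 on candidates with at most five neighbors. Every set that it accepts is redundant.*

*Proof.* For |Δ| ≤ 5 and θ := w(Δ), we give a procedure that either finds a coloring of value at least 3θ/4 or proves β(Δ) < θ. The test accepts if the second outcome occurs for all Δ. By Proposition 2, accepted sets are redundant, and the first outcome cannot occur for a 4/3-redundant set.

The procedure handles each u ∈ 𝒰 in turn. Call ψ *critical* if it has profile u and val(ψ) ≥ θ. Call the closed u-balls in Δ *clusters*. Any two clusters are nested or disjoint, and each K(t) is a cluster.

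There is a vertex r that lies in all non-singleton clusters, except possibly one cluster P = {p, q} of size two. If there is only one minimal non-singleton cluster, take r in it. Otherwise there are exactly two, because |Δ| ≤ 5. For each of the two, consider the largest cluster that contains it but not the other. These two clusters are disjoint, so one of them has size two. Let this be P, and take r in the other minimal cluster.

Start with the following u-regular coloring. If K(t) is a singleton, then χ(t) is its element. If K(t) = P, then χ(t) := p. Otherwise χ(t) := r. We maintain the invariant

$$\psi(t)=\chi(t)\quad\text{for every critical }\psi\text{ and every }t\text{ with }\chi(t)\notin\{r,p\},$$

where p is omitted if P does not exist. It holds initially by Lemma 6.

Compute a minimum connector of χ and root it at r. If val(χ) ≥ 3θ/4, stop with the first outcome. Otherwise, Lemmas 5 and 9 show that every critical ψ satisfies

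$$3\theta\le 2\,\mathrm{val}(\psi)+\mathrm{mst}_u(\Delta)<3\theta+\sum_{a\ne r}u\big(a,\psi(t_a)\big).$$

By the invariant, only the summand for a = p can be positive. If P does not exist, or if $K(t_p)=\{p\}$, there is therefore no critical coloring, and we proceed to the next u.

In the remaining case $K(t_p)=P$, and every critical ψ has $\psi(t_p)=q$. Let

$$Q:=\{t\in R\mid b(t,t_p)<u(p,q)\}.$$

By (4), K(t) = P for all t ∈ Q. By Lemma 6, every critical ψ equals q on all of Q. Recolor Q with q. This preserves the invariant. It also preserves regularity: if b(t,t′) < diam K(t) and one of t, t′ lies in Q, then K(t) = K(t′) = P by (4), so both lie in Q.

Now repeat with the new coloring. Each round decreases the number of vertices of color p, so there are at most n rounds for each u. If all u ∈ 𝒰 are discarded, then β(Δ) < θ. □

### 3.4 A test for any number of neighbors

For larger Δ, several summands in (5) may be positive. A suitable choice of χ keeps their total below half the weight of a spanning tree.

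To avoid enumerating large sets Δ, we use the theorem of Borchers and Du [2] in the following form. Let k ≥ 2, and let X be a weighted tree with leaf set Δ. Then there are subsets $\Delta_1,\dots,\Delta_q$ of Δ, each of size between 2 and k, that form a connected hypergraph on Δ and span subtrees of X of total weight at most $(1+1/\lfloor\log_2k\rfloor)\,c(X)$.

**Proposition 11.** *For every fixed ε > 0 there is a sound polynomial-time test with ratio 8/5 + ε on all candidates. Every set that it accepts is redundant.*

*Proof.* We first compute, for Δ of bounded size, a number B(Δ) with

$$B(\Delta)\le\beta(\Delta)\le\tfrac85\,B(\Delta). \tag{9}$$

For u ∈ 𝒰, assign a representative to each cluster. A singleton is represented by its element. Any other cluster inherits the representative of a maximal proper subcluster of largest diameter. Let $\chi_u(t)$ be the representative of K(t). This coloring is u-regular. Set $B(\Delta):=\max_{u\in\mathcal U}\mathrm{val}(\chi_u)$, which is at most β(Δ).

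Let ψ attain β(Δ), let u be its profile, and set $M:=\mathrm{mst}_u(\Delta)$. Let r be the representative of Δ, and let h(a) be the largest diameter of a cluster represented by a. For $\chi=\chi_u$, the cluster $K(t_a)$ is represented by a and contains $\psi(t_a)$. So the sum in (5) is at most $\sum_{a\ne r}h(a)$.

Let 0 < ξ < diam Δ. If h(a) > ξ, start at a cluster of diameter h(a) represented by a, and descend through the chosen subclusters as long as the diameter stays above ξ. Since subclusters of largest diameter were chosen, the descent ends at an inclusion-wise minimal cluster of diameter above ξ, which is still represented by a.

These minimal clusters are disjoint, and each contains at least two of the components counted by $n_u(\Delta,\xi)$. Since h(r) > ξ, at most $n_u(\Delta,\xi)/2-1$ colors a ≠ r have h(a) > ξ. Integration and (1) give $\sum_{a\ne r}h(a)\le M/2$. Now (5) and M ≥ β(Δ) yield

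$$\tfrac52\,\beta(\Delta)\le2\beta(\Delta)+\tfrac M2\le4\,\mathrm{val}(\chi_u),$$

which proves (9).

Choose a constant k such that $\gamma:=1+1/\lfloor\log_2k\rfloor$ satisfies (8/5)γ ≤ 8/5 + ε. The test accepts W if

$$\tfrac85\,\gamma\,B(\Delta)<w(\Delta)\qquad\text{for all }\Delta\text{ with }|\Delta|\le k.$$

This takes polynomial time. By (9) and Proposition 2, every (8/5 + ε)-redundant candidate is accepted.

Conversely, let W be accepted. Then γβ(Δ) < w(Δ) whenever |Δ| ≤ k. Suppose that a minimum Steiner tree of an extension meets W, and define its subtree X as in the proof of Proposition 2. Apply the theorem of Borchers and Du to X. The subtree spanned by $\Delta_i$ has all its inner vertices in W, so it weighs at least $w(\Delta_i)$. Consequently,

$$\sum_i\beta(\Delta_i)<\frac1\gamma\sum_i w(\Delta_i)\le c(X).$$

By Lemma 1, X can be replaced at smaller cost, a contradiction. Hence W is redundant. □

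## 4 Conclusion and outlook

Measured against all deletions of a candidate that survive extension of the instance, the spanning tree test of [12] loses a factor of exactly 2 − 2/k on sets with at most k neighbors. Unless P = NP, this is optimal among polynomial-time methods for k = 3. It is not optimal for any k ≥ 4, by Propositions 10 and 11. The best possible ratio is 4/3 for three, four and five neighbors.

For six or more neighbors, this article only places the best ratio between 4/3 and 8/5 + ε, and the exact value remains open. The new tests also enumerate many profiles and have not been implemented. It would be useful to know whether a small number of profiles suffices on practical instances.

## References

[1] M. Bodirsky, J. Kára, and B. Martin. The complexity of surjective homomorphism problems: a survey. *Discrete Applied Mathematics*, 160, 2012.

[2] A. Borchers and D.-Z. Du. The k-Steiner ratio in graphs. *SIAM Journal on Computing*, 26, 1997.

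[3] S. E. Dreyfus and R. A. Wagner. The Steiner problem in graphs. *Networks*, 1, 1971.

[4] C. W. Duin. *Steiner Problems in Graphs*. PhD thesis, University of Amsterdam, 1993.

[5] C. W. Duin and A. Volgenant. Reduction tests for the Steiner problem in graphs. *Networks*, 19, 1989. See also [4].

[6] M. X. Goemans and D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM Journal on Computing*, 24, 1995.

[7] M. Jünger and W. R. Pulleyblank. New primal and dual matching heuristics. *Algorithmica*, 13, 1995.

[8] L. Kou, G. Markowsky, and L. Berman. A fast algorithm for Steiner trees. *Acta Informatica*, 15, 1981.

[9] L. Lovász. Coverings and colorings of hypergraphs. In *Proceedings of the 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 1973.

[10] T. Polzin and S. Vahdati Daneshmand. Improved algorithms for the Steiner problem in networks. *Discrete Applied Mathematics*, 112, 2001.

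[11] T. Polzin and S. Vahdati Daneshmand. Extending reduction techniques for the Steiner tree problem. In *Proceedings of ESA*, 2002.

[12] D. Rehfeldt and T. Koch. Generalized preprocessing techniques for Steiner tree and maximum-weight connected subgraph problems. ZIB Report 17-57, 2017.

[13] D. Rehfeldt and T. Koch. Implications, conflicts, and reductions for Steiner trees. ZIB Report 20-28, 2020.

[14] D. Zhuk. No-rainbow problem and the surjective constraint satisfaction problem. In *Proceedings of LICS*, 2021.
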